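# A Closed Form Solution of Bayesian Deep Linear Networks with Extensively Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide Bayesian deep linear networks have been solved when either the number of outputs or the number of samples stays finite. The regime in which outputs, samples and widths are all comparable has remained open. We solve it for noise-free interpolation, at every depth and for all data with a well-conditioned task matrix. The evidence, the total predictive variance and the first-layer feature kernel have closed forms in terms of one scalar per layer. This scalar shifts the width of the layer, and the shifts, including one of the sample size, add up to the number of outputs. The proof rests on a conservation law for forward and backward variables. In contrast to networks with one output, the evidence is maximal at finite depth, and infinitely deep networks overshoot the empirical Bayes variance.

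## 1 Introduction

Deep linear networks are the basic solvable model of Bayesian feature learning. For $C$ outputs, $P$ samples and $L$ hidden layers of width $N$, existing solutions reduce the posterior to an integral of fixed dimension. At fixed $C$, this gives the kernel renormalization of Li and Sompolinsky [1] and the exact results of [2, 3]. At fixed $P$, it gives equations for the most probable kernels [4, 5]. Neither reduction covers autoencoding or classification with many classes, where $C$, $P$ and $N$ are comparable. Zavatone-Veth and Pehlevan [6, Sec. V-E] singled out this regime, noted that no finite-dimensional reduction was apparent, and left it open.

Here, we show that a reduction to $L+1$ scalars exists. In related work, Gawade et al. [7] observed that forward and backward kernel equations conserve a product in each channel, which forces a geometric profile. Their equations describe a saddle point at fixed $C$ and $P$. We find exact forward and backward equations, with one channel per eigenvalue of the task, that obey a conservation law of the same type. Our contributions are:

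- closed forms for the evidence, total predictive variance and first-layer kernel when $C$, $P$ and all widths grow proportionally (Theorem 1);
- their dependence on depth, which is governed by $LC/N$ in wide networks and differs qualitatively from the single-output case (Corollary 1).

The closest earlier results concern one hidden layer. There the posterior is a matrix generalized inverse Gaussian law [6], whose limiting spectrum is known for a scalar task matrix [8]. Its normalization is a noncompact version of the Brézin–Gross integral, solved in the physics literature [9, 10]. The planar solutions of such Kontsevich-type models suggested the form of our answer. At general depth, a determinant formula is known for complex weights [11], an equilibrium problem related to our square case appears in [12], and the zero-target evidence at fixed dimensions is expanded in [13].

## 2 Posterior observables from the task matrix

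Consider the network
$$
\Phi(\xi)=\sqrt{g_0/d_0}\;VW_{L+1}\xi,\qquad V=\frac{W_1\cdots W_L}{\sqrt{N_1\cdots N_L}},
$$
with inputs $\xi\in\mathbb R^{d_0}$, outputs in $\mathbb R^C$ and independent standard Gaussian weights. Layers are numbered from the output, so $W_l$ has $N_l$ columns. We condition on exact interpolation of targets $Y\in\mathbb R^{P\times C}$. The input kernel is $k(\xi,\xi')=g_0\xi^\top\xi'/d_0$, and its Gram matrix $K$ on the training set is assumed invertible. Define the scale matrix and the task matrix
$$
Q=VV^\top,\qquad B=Y^\top K^{-1}Y/P .
$$
Let
$$
\mathcal Z=\mathbb E\Big[\det Q^{-P/2}\,e^{-\frac P2\operatorname{Tr}(Q^{-1}B)}\Big],\tag{1}
$$
and let $\langle\cdot\rangle$ be the prior average reweighted by this integrand.

**Proposition 1** (Scale mixture; [6], see also [3]). *Let all $N_l\ge C$. The evidence is $(2\pi)^{-PC/2}\det K^{-C/2}\mathcal Z$. At a test input $\xi$ with kernel vector $k_\xi$, the prediction has mean $Y^\top K^{-1}k_\xi$ and covariance $\big(k(\xi,\xi)-k_\xi^\top K^{-1}k_\xi\big)\langle Q\rangle$. The hidden layer next to the input has the mean feature kernel*
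$$
\big(1-C/N_L\big)K+Y\langle Q^{-1}\rangle Y^\top/N_L .\tag{2}
$$

Model selection, feature learning and the mean squared test error are thus determined by $\mathcal Z$, $\langle Q^{-1}\rangle$ and $\langle\operatorname{Tr}Q\rangle$, respectively.

## 3 Width renormalization law for general data

The training set acts as one more layer, so we put $m=L+1$ and $N_m=P$.

**Proportional limit.** We let $C\to\infty$ at fixed $L$, with $N_l\ge C$ and $N_l/C\to\alpha_l<\infty$ for $l=1,\dots,m$. The eigenvalues $b_i$ of $B$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $\mu$. We write $n=\alpha_m$ and $\Lambda=\alpha_1\cdots\alpha_m$.

Given shifts $a_1,\dots,a_m$, define $u(b)$ and $x_l(b)>0$ by
$$
x_l(b)=\alpha_l+a_l+u(b),\qquad \prod_{l=1}^m x_l(b)=\Lambda b .\tag{3}
$$
The shifts are fixed by
$$
a_l=\int p_l\,d\mu,\qquad p_l=\frac{w}{x_l},\qquad w=\Big(\sum_{j=1}^m\frac1{x_j}\Big)^{-1}.\tag{4}
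$$
On $L^2(\mu)$, let $x_l$ act by multiplication, and let $\Pi$ be the rank-one operator that maps $h$ to the constant $\int p_mh\,d\mu$. We also write
$$
\theta_{jl}=\Big(1+\int\frac{w\,d\mu}{x_jx_l}\Big)^{-1},\quad
\omega(\theta)=\theta-1-\log\theta-\tfrac12(\theta-1)^2,\quad
\chi(\alpha)=\int_{\alpha-1}^{\alpha}(y\log y-y)\,dy .
$$

**Theorem 1** (Width renormalization). *Equations (3) and (4) have a unique solution. In the proportional limit, the following hold.*

*(a) The trace norm of $\langle Q^{-1}\rangle-q(B)$ is $o(C)$, where*
$$
nb\,q(b)=n+u(b)+\int\Big[\frac{b}{b-b'}-\frac{w(b')}{u(b)-u(b')}\Big]d\mu(b').\tag{5}
$$

*(b) $C^{-1}\langle\operatorname{Tr}Q\rangle$ converges to*
$$
R=\frac{\operatorname{Tr}\big[(x_1+\Pi)\cdots(x_m+\Pi)-x_1\cdots x_m\big]}{\alpha_1\cdots\alpha_L}.\tag{6}
$$

*(c) $2C^{-2}\log\mathcal Z$ converges to*
$$
\begin{aligned}
\mathcal E={}&\frac12\iint\log\frac{u(b)-u(b')}{\Lambda(b-b')}\,d\mu\,d\mu+\sum_{l=1}^m\int\big[(\alpha_l-n)\log x_l-x_l\big]d\mu\\
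&+\frac12\sum_{j<l\le m}(\alpha_j-\alpha_l)^2\omega(\theta_{jl})+\sum_{l=1}^L\big[n\log\alpha_l-\chi(\alpha_l)\big].
\end{aligned}\tag{7}
$$

The integrands extend continuously to $b=b'$, and the operator in (6) has finite rank.

Without the shifts, (3) is the finite-output equation of [1], applied to each eigenvalue of $B$ separately. With many outputs, the eigenvalues interact through the renormalized widths $N_l+Ca_l$, where $\sum_la_l=1$. The proof is in Apps. A–C. Its central step uses the conservation law to turn each channel into a probability law on paths, after which positivity of relative entropy forces a geometric profile with ratios $x_l(b)$.

**Corollary 1** (Depth laws). *Let $\alpha_1=\dots=\alpha_L=\alpha$, and fix $n$ and $\mu$.*

*(i) Let $L,\alpha\to\infty$ with $L/\alpha\to\tau\in(0,\infty)$. With $W_0$ the Lambert function, $(x_m,a_m)$ converges to the unique solution $(y,a)$ of*
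$$
y(b)=\frac1\tau W_0\big(\tau nb\,e^{\tau(n+a)}\big),\qquad a=\int\frac{d\mu}{1+\tau y}.
$$
*Moreover, $R\to e^{-\tau(n+a)}\operatorname{Tr}\big[(y+\Pi)e^{\tau(y+\Pi)}-ye^{\tau y}\big]$, where $\Pi$ is formed with $p_m=1/(1+\tau y)$.*

*(ii) Let $L\to\infty$ at fixed $\alpha$, and let $\Pi_0$ be the orthogonal projector onto constants in $L^2(\mu)$. Then*
$$
R\to n\operatorname{Tr}\big[e^{\log b+\Pi_0/n}-b\big]>\int b\,d\mu,\qquad
\mathcal E=-\eta L-\tfrac12\log L+O(1),
$$
*where $\eta=\int_0^1\big[(\alpha-s)\log(1-s/\alpha)+s\big]ds\ge 1/(6\alpha)$.*

With one output, wide networks maximize the evidence at infinite depth, and infinite depth can reproduce the empirical Bayes choice $Q=B$ [2]. By (ii), both statements fail with extensively many outputs, for every $\mu$.

**Exchangeable input kernel.** In the setting of [7], $B$ has the eigenvalue $1/(C\lambda_B)$ with multiplicity $C-1$ and the simple eigenvalue $1/(C\lambda_E)$. If both have positive finite limits, then $\mu=\delta_b$ and $R=nb\big[\prod_l(1+a_m/x_l)-1\big]$. At infinite depth, $R/b\to n(e^{1/n}-1)$, which equals $e-1$ for one sample per class.

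**Random teachers.** For a Gaussian linear teacher, an instance of the setting proposed in [6], $B$ is a multiple of a Wishart matrix. For $n>1$, Theorem 1 then applies almost surely with a scaled Marchenko–Pastur law.

**Equal sizes.** If all $\alpha_l=n$, then $a_l=1/m$ and $x_l=nb^{1/m}$. For one hidden layer, $R=\int\sqrt b\,d\mu+1/(4n)$. The finite-output theory gives only the first term.

## 4 Discussion

With extensively many outputs, the posterior is an integral over order $C^2$ variables, yet it is described by one shift per layer. The main limitation is the absence of observation noise, which is what lets the data enter through $B$ alone. We also exclude layers narrower than the output and singular task matrices, and we determine the predictive covariance only through its trace. The limits in Corollary 1 are taken after $C\to\infty$.

## A Self-consistency equations

Write $c_l=\alpha_l+a_l$, $c_{lj}=c_l-c_j$ and $\alpha_{lj}=\alpha_l-\alpha_j$. A prime on $u,w,p_l,x_l$ denotes evaluation at $b'$. From (3),
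$$
b\,\partial_bu=w,\qquad \partial_{c_l}u=-p_l,\qquad p_l-p_j=-\frac{c_{lj}\,w}{x_lx_j}.\tag{8}
$$
Taking differences of $1/w=\sum_j1/x_j$ and of $1/p_l=m+\sum_jc_{lj}/x_j$ gives, for distinct $c_l$,
$$
\frac{w-w'}{u-u'}=\sum_lp_lp_l',\qquad
\frac{p_l-p_l'}{u-u'}=\sum_{j\ne l}\frac{(p_l-p_j)(p_l'-p_j')}{c_{lj}}.\tag{9}
$$

**Lemma 1.** *Equations (3) and (4) have a unique solution. It is continuous in $(\alpha,\mu)$ for $\mu$ supported in a fixed compact subset of $(0,\infty)$.*

*Proof.* Brouwer's theorem on the simplex gives existence. By (8), every solution satisfies
$$
c_{lj}=\theta_{lj}\,\alpha_{lj}.\tag{10}
$$
Let $*$ be an index with minimal $\alpha_l$. Then $c_{l*}$ vanishes if $\alpha_{l*}=0$ and is positive otherwise. By (10), the positive ones form a critical point of
$$
\sum_{l:\,\alpha_{l*}>0}\big(c_{l*}-\alpha_{l*}\log c_{l*}\big)-\int\log x_*\,d\mu,\qquad\text{where }\prod_l(x_*+c_{l*})=\Lambda b .
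$$
In the variables $\log c_{l*}$, the function $\log x_*$ is concave, since its hypograph $\{\sum_l\log(e^y+c_{l*})\le\log\Lambda b\}$ is convex. The displayed function therefore has a positive definite Hessian and at most one critical point. The $c_{l*}$ determine the $x_l$, and hence the $a_l$. Continuity follows from uniqueness and compactness. ∎

**Lemma 2.** *Let $b$ and $\epsilon$ be bounded random variables, and let $\mu_s$ be the law of $b+s\epsilon$, supported in a compact subset of $(0,\infty)$. With $\mathcal E$ and $q$ defined by (7) and (5),*
$$
\frac{d}{ds}\mathcal E(\mu_s)=-n\,\mathbb E\big[\epsilon\,q_{\mu_s}(b+s\epsilon)\big].
$$

*Proof.* It suffices to treat distinct $\alpha_l$, since the integrated identity extends by continuity. The solution is smooth in $s$ by the implicit function theorem. Regard (7) as a function of $\mu$ and of free parameters $c_l$, with $\theta_{lj}=c_{lj}/\alpha_{lj}$.

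Put $\pi_{lj}=\int(p_l-p_j)d\mu$. By (8), (9) and $\omega'(\theta)=-(\theta-1)^2/\theta$, the derivatives in $c_l$ of the first three terms of (7) are
$$
-\frac12\sum_{j\ne l}\frac{\pi_{lj}^2}{c_{lj}},\qquad
\sum_{j\ne l}\frac{\pi_{lj}(c_{lj}-\alpha_{lj})}{c_{lj}},\qquad
-\frac12\sum_{j\ne l}\frac{(c_{lj}-\alpha_{lj})^2}{c_{lj}} .
$$
Their sum vanishes at the solution, where $\pi_{lj}=c_{lj}-\alpha_{lj}$.

At fixed $c$, the derivative with respect to $\log b$, per unit mass at $b$, is
$$
\int\Big[\frac{w}{u-u'}-\frac b{b-b'}\Big]d\mu(b')+\sum_lp_l(\alpha_l-n-x_l).
$$
By (9), we may replace $w$ by $w'$ in the integral if we add $\sum_lp_la_l$. Since $\alpha_l+a_l-x_l=-u$, the result is $-nb\,q(b)$. ∎

## B Reduction to complex weights

We here show that real weights ($\beta=1$) and complex weights ($\beta=2$) give the same limits. Let $\mathcal Z_\beta$ be (1) with $Q=VV^*$ and with $P/2$ replaced by $\beta P/2$. Define $Q_l$ like $Q$ from the factors $W_1,\dots,W_l$. Under the prior, $Q_0=I$, and given its predecessors, $Q_l$ is Wishart with $N_l$ degrees of freedom and mean $Q_{l-1}$.

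**Lemma 3.** *There is $r_0$ such that, for $r\ge r_0$ and large $C$, all eigenvalues of all $Q_l$ lie in $[r^{-m},r^m]$ with posterior probability at least $1-e^{-rC/4}$.*

*Proof.* Let $\varrho_l(G)=|\det G|^{\beta N_l}e^{-\beta C\|G\|_F^2/2}$ on $GL_C$. Under the density proportional to $\varrho_l$ with respect to Haar measure, $GG^*$ is Wishart with $N_l$ degrees of freedom. We may therefore write $Q_l=\kappa_lG_1\cdots G_l(G_1\cdots G_l)^*$, with $\kappa_l=C^l/(N_1\cdots N_l)\asymp1$. The posterior density of $(G_1,\dots,G_L)$ is proportional to $\prod_{l\le m}\varrho_l(G_l)$, where $G_m$ is defined by $G_1\cdots G_m=(B/\kappa_m)^{1/2}$.

The substitution $(G_l,G_{l+1})\mapsto(G_lg,g^{-1}G_{l+1})$ preserves this constraint and Haar measure. Take $g^2=I+\delta vv^*$ with $g$ positive definite, $\|v\|=1$ and $|\delta|\le\frac12$. This gives
$$
\Big\langle\exp\Big(-\frac{\beta C}2\Big[\delta\,v^*E_lv+\frac{\delta^2}{1+\delta}\|G_{l+1}^*v\|^2\Big]\Big)\Big\rangle=(1+\delta)^{\beta(N_{l+1}-N_l)/2}=e^{O(C)},
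$$
where $E_l=G_l^*G_l-G_{l+1}G_{l+1}^*$. Let $s=\max_l\|G_l\|^2$ and $\varepsilon=1/(32m^2)$. We apply Markov's inequality with $\delta=\pm\varepsilon$ on a $\frac14$-net of the unit sphere, which has at most $9^{2C}$ points. Outside an event of probability $e^{O(C)-rC/2}$,
$$
\max_l\|E_l\|\le e_0:=2r/\varepsilon+4\varepsilon s .
$$

We now use approximate balancedness, as in [14]. We have $\|G_1\|^2\ge s-me_0$ and
$$
\big\|G_l(G_{l+1}G_{l+1}^*)^jG_l^*-(G_lG_l^*)^{j+1}\big\|\le je_0s^j .
$$
Telescoping gives $\|B/\kappa_m-(G_1G_1^*)^m\|\le m^2e_0s^{m-1}$, so $\|B\|/\kappa_m\ge s^m-2m^2e_0s^{m-1}$. If $s\ge16m^2r/\varepsilon$, the right side is at least $s^m/2$. Hence $s=O(r)$. Finally, $\|Q_l\|=O(s^l)$, and the constraint gives $\|Q_l^{-1}\|=O(s^{m-l})$. ∎

Let $\Delta$ be the Vandermonde product and $\Sigma(\rho)=\iint\log|y-y'|\,d\rho\,d\rho$. We use three published facts about measures on a fixed compact interval.

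1. Under $|\Delta(\lambda)|^\beta d\lambda$, the empirical measure of $\lambda\in\mathbb R^C$ obeys the large-deviation bounds with speed $\beta C^2/2$ and rate $-\Sigma$. The functional $\Sigma$ is upper semicontinuous, and strictly concave where finite [15].

2. If the spectral measures of $A,A'$ converge to $\rho,\rho'$, then
$$
\frac2{\beta C^2}\log\int e^{\frac{\beta C}2\operatorname{Tr}(AUA'U^*)}dU\to\mathcal J(\rho,\rho').
$$
Here $U$ is Haar orthogonal or unitary, and $\mathcal J$ is continuous and independent of $\beta$ [16; 17, Sec. 2].

3. If $\Sigma(\rho)$ and $\Sigma(\rho')$ are finite, Matytsin's formula holds [18]. Up to terms affine in $(\rho,\rho')$,
$$
2\mathcal J(\rho,\rho')=-\Sigma(\rho)-\Sigma(\rho')-\mathcal M(\rho,\rho').
$$
Here $\mathcal M$ is the attained minimum of $\int_0^1\!\int(j_t^2/\rho_t+\pi^2\rho_t^3/3)$ over weakly continuous paths from $\rho$ to $\rho'$ with $\partial_t\rho_t+\partial_yj_t=0$.

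**Lemma 4.** *In the proportional limit, $\frac2{\beta C^2}\log\mathcal Z_\beta$ and $C^{-1}\langle\operatorname{Tr}Q\rangle$ converge. Their limits $\widehat{\mathcal E}$ and $\widehat R$ are independent of $\beta$ and are continuous functions of $(\alpha,\mu)$.*

*Proof.* Integrating out eigenvectors writes $\mathcal Z_\beta$ as an integral over the spectra $\lambda^l$ of the $Q_l$. The integrand is
$$
\prod_{l=1}^L\frac{|\Delta(\lambda^l)|^\beta}{\mathcal N_l}\prod_i(\lambda_i^l)^{\frac\beta2(N_l-N_{l+1}-C+1)-1}\;\times\;\prod_{l=1}^m\int e^{-\frac{\beta N_l}2\operatorname{Tr}((\lambda^{l-1})^{-1}U\lambda^lU^*)}dU,
$$
with $\lambda^0=I$, $\lambda^m=B$ and the Laguerre normalization
$$
\mathcal N_l=\Big(\frac{\beta N_l}2\Big)^{-\beta N_lC/2}\prod_{j=1}^C\frac{\Gamma(1+\beta j/2)\,\Gamma(\beta(N_l-C+j)/2)}{\Gamma(1+\beta/2)}.
$$
By Stirling's formula, $\frac2{\beta C^2}\log\mathcal N_l$ has a limit independent of $\beta$.

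By Lemma 3, restricting all spectra to $[r^{-m},r^m]$ with $r\ge r_0$ changes the integral by a factor $1+o(1)$. Facts 1 and 2 and Varadhan's lemma then identify $\widehat{\mathcal E}$ as the maximum of the $\beta$-independent functional
$$
\mathcal S=\sum_{l=1}^L\Sigma(\mu_l)+\sum_{l=1}^m\mathcal J(\check\mu_{l-1},\mu_l)+\text{affine terms}.
$$
Here $\mu_0=\delta_1$, $\mu_m=\mu$, and $\check\mu_{l-1}$ is the image of $\mu_{l-1}$ under $\lambda\mapsto-\alpha_l/\lambda$. The posterior spectra concentrate on the maximizers.

Both $\Sigma(\check\mu_l)-\Sigma(\mu_l)$ and $\mathcal J(\check\mu_0,\mu_1)$ are affine. By Fact 3, up to affine terms,
$$
\mathcal S=\tfrac12\Sigma(\mu_1)-\tfrac12\sum_{l=2}^L\mathcal M(\check\mu_{l-1},\mu_l)+\big[\mathcal J(\check\mu_L,\mu)+\tfrac12\Sigma(\check\mu_L)\big].
$$
The functional $\mathcal M$ is strictly convex. Indeed, optimal paths with different endpoints differ on a time interval, and averaging them strictly lowers the cubic term without raising the other. The bracket is concave in $\mu_L$ when $\Sigma(\mu)$ is finite, and hence for all $\mu$ by continuity of $\mathcal J$. So the maximizer is unique.

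Lemma 3 gives uniform integrability, and $\widehat R$ is the mean of the maximizing $\mu_L$. Both limits hold along arbitrary sequences of widths and task matrices, which implies continuity by a diagonal argument. ∎

## C Proof of Theorem 1

By Lemmas 1 and 4, it suffices to prove (b) and (c) for complex weights, distinct $\alpha_l>1$ and atomless $\mu$. We may also choose the sequence of widths and task matrices, and we take the gaps between the $b_i$ to be at least $C^{-3}$. We derive exact forward and backward equations, show that their solution is nearly geometric, and then evaluate the observables.

### C.1 Determinant formulas

For positive integers $\nu=(\nu_1,\dots,\nu_m)$, let $f_\nu=\gamma_{\nu_1}*\dots*\gamma_{\nu_m}$, where $\gamma_j(t)=e^{jt-e^t}$. Let $e_l$ be the unit vectors of $\mathbb Z^m$, $\mathbf 1=\sum_le_l$ and $D=-\partial_t$. Then
$$
f_{\nu+e_l}=(D+\nu_l)f_\nu,\qquad f_{\nu+\mathbf 1}=e^tf_\nu .\tag{11}
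$$
For $T=(t_1,\dots,t_k)$, put $M_T(\nu)=[D^{j-1}f_\nu(t_i)]_{i,j\le k}$ and $H_T=\det M_T/\Delta(t)$, with $H_\emptyset=1$. The function $H_T$ is symmetric and extends continuously to coinciding points.

The network corresponds to $k=C$, $\nu_l=N_l-C+1$ and $z_i=e^{t_i}=N_1\cdots N_mb_i$. Write $\mathsf z=\operatorname{Diag}(z_i)$, $f^\circ=\gamma_{\nu_1}*\dots*\gamma_{\nu_L}$ and $\Gamma_C(y)=\prod_{j=0}^{C-1}\Gamma(y+j)$. By [11], the ordered log-eigenvalues $r_i$ of $N_1\cdots N_LQ$ have the prior density
$$
\frac{\Delta(e^r)\det[D^{j-1}f^\circ(r_i)]}{\Gamma_C(1)\prod_{l\le L}\Gamma_C(\nu_l)} .
$$
By the Harish-Chandra–Itzykson–Zuber formula, the integrand of $\mathcal Z_2$, averaged over eigenvectors, is
$$
(N_1\cdots N_L)^{PC}\,\frac{\Gamma_C(1)\det[\gamma_{\nu_m}(t_i-r_j)]}{\Delta(z)\,\Delta(e^r)\prod_iz_i^{\nu_m}} .
$$
Andréief's identity now gives
$$
\mathcal Z_2=\frac{(N_1\cdots N_L)^{PC}}{\prod_{l\le L}\Gamma_C(\nu_l)}\cdot\frac{\det M_T(\nu)}{\Delta(z)\prod_iz_i^{\nu_m}} .\tag{12}
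$$
Inserting $\prod_j(1+se^{r_j})$ and differentiating at $s=0$ gives
$$
\Xi:=N_1\cdots N_L\langle\operatorname{Tr}Q\rangle=\operatorname{Tr}\big[\mathsf z\,M_T(\nu-e_m)M_T(\nu)^{-1}\big].\tag{13}
$$
Since (12) holds in every dimension and $\mathcal Z_2>0$, we have $H_T(\nu)>0$ for all $T$ and $\nu$, including at coinciding points.

### C.2 Forward and backward equations and conservation law

Let $\mathcal V_k(\nu)=\operatorname{span}\{D^jf_\nu:j<k\}$, and call the coefficient of $D^{k-1}f_\nu$ the leading one. Since $H_T>0$, interpolation at $k$ distinct points is uniquely solvable in $\mathcal V_k$. By (11), $\mathcal V_k(\nu+e_l)\subset\mathcal V_{k+1}(\nu)$ and $\mathcal V_k(\nu+\mathbf 1)=e^t\mathcal V_k(\nu)$, and both relations preserve leading coefficients.

The monic element of $\mathcal V_{k+1}$ that vanishes on $T$ is
$$
\psi_T(t)=\frac{H_{T\cup t}}{H_T}\prod_i(t-t_i).
$$
The Lagrange basis of $\mathcal V_k$ is $\ell_j=\psi_{T\setminus t_j}/\psi_{T\setminus t_j}(t_j)$. We define forward variables, backward variables and a differentiation matrix by
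$$
\phi_i=\partial_t\psi_T(t_i),\qquad \tilde\phi_i=1/\psi_{T\setminus t_i}(t_i),\qquad \Omega_{ij}=\partial_t\ell_j(t_i).
$$
For every $\nu$, both $\phi_i$ and $\tilde\phi_i$ have the sign of $\prod_{j\ne i}(t_i-t_j)$. Also, $\Omega_{ii}=\partial_{t_i}\log|\det M_T|$.

The number $\tilde\phi_j$ is the leading coefficient of $\ell_j$, so $\tilde\phi^\top$ is the last row of $M_T^{-1}$. By (11),
$$
M_T(\nu+e_l)=(\nu_l-\Omega(\nu))M_T(\nu),\qquad \tilde\phi(\nu)^\top=\tilde\phi(\nu+e_l)^\top(\nu_l-\Omega(\nu)).\tag{14}
$$
The difference $\ell_j(\nu+e_l)-\ell_j(\nu)$ lies in $\mathcal V_{k+1}(\nu)$ and vanishes on $T$. Hence
$$
\ell_j(\nu+e_l)-\ell_j(\nu)=\tilde\phi_j(\nu+e_l)\,\psi_T(\nu),\qquad
\Omega(\nu+e_l)-\Omega(\nu)=\phi(\nu)\tilde\phi(\nu+e_l)^\top.\tag{15}
$$
Multiplication by $e^t$ gives
$$
\phi(\nu+\mathbf 1)=\mathsf z\phi(\nu),\qquad\tilde\phi(\nu+\mathbf 1)=\mathsf z^{-1}\tilde\phi(\nu),\qquad\Omega(\nu+\mathbf 1)=I+\mathsf z\Omega(\nu)\mathsf z^{-1}.\tag{16}
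$$

**Conservation law.** A *cycle* is a sequence $\nu^0,\dots,\nu^m=\nu^0+\mathbf 1$ that raises each coordinate once. Summing (15) along it gives
$$
\sum_{s=1}^m\phi_i(\nu^{s-1})\tilde\phi_j(\nu^s)=\delta_{ij}+\Big(\frac{z_i}{z_j}-1\Big)\Omega_{ij}(\nu^0).\tag{17}
$$
For $i=j$, the terms are positive and sum to one along every cycle.

**Forward and backward equations.** Write $\psi_T=D^kf_\nu+\sigma_TD^{k-1}f_\nu+\cdots$. The matrix $-M_T^{-1}\Omega M_T$ is the companion matrix of this polynomial in $D$, so $\sigma_T=\operatorname{Tr}\Omega$. By (15) and (17),
$$
A_l:=\sigma_T(\nu+e_l)-\sigma_T(\nu)=\sum_i\phi_i(\nu)\tilde\phi_i(\nu+e_l)\in[0,k].
$$
Comparing coefficients gives $\psi_T(\nu+e_l)-\psi_T(\nu+e_j)=d_{lj}\psi_T(\nu)$, with $d_{lj}(\nu)=\nu_l-\nu_j+A_l-A_j$. Differentiating at $t_i$ yields the forward equation below. Computing $\ell_i(\nu+e_l+e_j)-\ell_i(\nu)$ from (15) in both orders yields the backward equation:
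$$
\begin{aligned}
\phi(\nu+e_l)-\phi(\nu+e_j)&=d_{lj}(\nu)\,\phi(\nu),\\
\tilde\phi(\nu+e_j)-\tilde\phi(\nu+e_l)&=d_{lj}(\nu)\,\tilde\phi(\nu+e_l+e_j).
\end{aligned}\tag{18}
$$
Pairing the backward equation with $\phi(\nu)$ closes the system:
$$
d_{lj}(\nu)\Big(1+\sum_i\phi_i(\nu)\tilde\phi_i(\nu+e_l+e_j)\Big)=\nu_l-\nu_j .\tag{19}
$$
Equations (18) have the form of the linear problem for the discrete KP equation [19] and its adjoint.

**A priori bounds.** Comparing coefficients also gives $\psi_T(\nu+e_l)-\psi_{T\cup t}(\nu)=X\psi_T(\nu)$, where
$$
X=\nu_l+\sigma_T(\nu+e_l)-\sigma_{T\cup t}(\nu).
$$
Evaluation at $t$ shows that $X$ is the positive ratio of $\psi_T(\nu+e_l)$ to $\psi_T(\nu)$ at $t$. Let $k\le C$ and $\nu=O(C)$. Along a cycle, the $m$ values of $X$ differ by $O(C)$, uniformly in $T$ and $t$, and their product is $e^t$. Applying this to $T$ and to $T\setminus t_i$,
$$
\frac{\phi_i(\nu+e_l)}{\phi_i(\nu)}=z_i^{1/m}+O(C),\qquad\frac{\tilde\phi_i(\nu)}{\tilde\phi_i(\nu+e_l)}=z_i^{1/m}+O(C).\tag{20}
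$$
For $z_i\asymp C^m$, these ratios are $O(C)$, and since their product along a cycle is $z_i$, they are $\asymp C$. The sum in (19) is then $O(1)$. With $*$ the index of the smallest $\alpha_l$, it follows that $d_{l*}\asymp C$ for $l\neq*$, at all points within distance $o(C)$ of the network's $\nu$.

### C.3 Geometric law

**Lemma 5.** *After increasing $N_*$ by at most $\sqrt C$, with the $t_i$ unchanged, the following hold for all fixed $v,v'\in\mathbb Z^m$, uniformly in $i$ and $j$:*
$$
\phi_i(\nu+v)\tilde\phi_i(\nu+v')=(1+o(1))\,Cw(b_i)\prod_l\big(Cx_l(b_i)\big)^{v_l-v_l'},\tag{21}
$$
$$
\frac{\tilde\phi_i(\nu+v)\,\tilde\phi_j(\nu+v')}{\tilde\phi_i(\nu+v')\,\tilde\phi_j(\nu+v)}=1+O(|b_i-b_j|).\tag{22}
$$

The change of $N_*$ multiplies $B$ by $1+o(1)$, so it affects neither $\alpha$ nor $\mu$.

*Proof.* **Paths.** Fix an offset $v$ and an ordering $l_1,\dots,l_L$ of the indices other than $*$. Let $h=\lfloor\sqrt C\rfloor$. For $|r|\le h+1$ and $0\le s\le L$, put
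$$
\nu_{r,s}=\nu+v+re_*+e_{l_1}+\dots+e_{l_s},\qquad F(r,s)=|\phi_i(\nu_{r,s})|,\qquad G(r,s)=|\tilde\phi_i(\nu_{r+1,s})|,
$$
and let $d(r,s)=d_{l_s*}(\nu_{r,s-1})$ for $s\ge1$. Equations (16) and (18) become
$$
\begin{aligned}
F(r,s)&=F(r+1,s-1)+d(r,s)F(r,s-1), & F(r,0)&=F(r+1,L)/z_i,\\
G(r,s-1)&=G(r-1,s)+d(r,s)G(r,s), & G(r,L)&=G(r-1,0)/z_i .
\end{aligned}\tag{23}
$$
Consider the directed graph, with columns indexed by $r$, that has the following edges:

- vertical edges $(r,s)\to(r,s-1)$ of weight $d(r,s)$, for $s\ge1$;
- edges $(r,s)\to(r+1,s-1)$ of weight $1$, for $s\ge1$;
- edges $(r,0)\to(r+1,L)$ of weight $1/z_i$.

By (23), $F$ at a vertex is the weighted sum over outgoing edges, and $G$ is the weighted sum over incoming edges.

Take the paths that start with an edge from column $0$ to column $1$ and stop on entering column $h+1$. Give each the mass
$$
\mathbb P_i=G(\text{start})\cdot(\text{product of weights})\cdot F(\text{end}).
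$$
The total mass is $G(0,0)F(0,0)+\sum_{s\ge1}G(0,s)F(1,s-1)$. It equals one, by (17) for the cycle $\nu_{0,0},\nu_{1,0},\dots,\nu_{1,L}$. The vertical edge $e$ leaving $(r,s)$, for $1\le r\le h$, is used with probability $G(r,s)d(r,s)F(r,s-1)$. Hence (19) reads
$$
d(e)+\sum_i\mathbb P_i(e)=N_{l_s}-N_*+O(h).\tag{24}
$$

**Comparison with a geometric solution.** Solve (3) and (4) with the ratios $N_l/C$ and the empirical law of the $b_i$. At the point $\nu+v$, define reference forward and backward variables
$$
Cw(b_i)\prod_l(Cx_l(b_i))^{v_l}\qquad\text{and}\qquad\prod_l(Cx_l(b_i))^{-v_l},
$$
and let $\bar d_{lj}=Cc_{lj}$. These satisfy (18), the first two relations in (16), and the diagonal of (17). They therefore define $\bar F$, $\bar G$ and path laws $\bar{\mathbb P}_i$. By (10), they satisfy (24) without the error term.

The function $\log(\mathbb P_i/\bar{\mathbb P}_i)$ is the sum of $\log(d/\bar d)$ over the vertical edges of the path, plus two endpoint terms. By the a priori bounds, each endpoint term varies by $O(1)$ over its column. Nonnegativity of the symmetrized relative entropy and (24) give
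$$
0\le\sum_i\sum_{\text{paths}}(\mathbb P_i-\bar{\mathbb P}_i)\log\frac{\mathbb P_i}{\bar{\mathbb P}_i}
=\sum_e\big(\bar d(e)-d(e)+O(h)\big)\log\frac{d(e)}{\bar d(e)}+O(C).
$$
There are $Lh$ vertical edges, $h^2\le C$, and $d\asymp\bar d\asymp C$. Therefore, for every fixed $v$ and $l$,
$$
\sum_{r=1}^hC^{-2}\big(d_{l*}(\nu+v+re_*)-\bar d_{l*}\big)^2=O(1).
$$
Averaging over $r$ and diagonalizing over $v$, we find $r_C\le h$ such that the summand at $r_C$ tends to zero for all $v$ and $l$. We replace $\nu$ by $\nu+r_Ce_*$.

**Ratios.** Rescale $F(r,s)$ by $C^{-r-s}$ and $G(r,s)$ by $C^{r+s}$. By (23), $F(r,\cdot)$ is obtained from $F(r+1,\cdot)$ by a nonnegative matrix whose nonzero entries are $\asymp1$ and whose row and column $L$ are positive. Likewise, $G(r,\cdot)$ is obtained from $G(r-1,\cdot)$ by such a matrix with positive row and column $0$.

A product of two consecutive matrices thus has all entries $\asymp1$. By Birkhoff's theorem [20], it contracts Hilbert's projective metric by a fixed factor less than one. Changing the entries of a matrix by factors within $e^{\pm\delta}$ moves its images by at most $2\delta$ in this metric.

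On every fixed range of columns, the matrices agree with the reference matrices up to factors $1+o(1)$. So the ratios of $F$ and of $G$ within a column agree with the reference ratios up to $1+o(1)$. Varying $v$ and the ordering covers all steps $e_l$ with $l\ne*$, and (16) covers $e_*$. The conservation law fixes the normalization, which proves (21).

The matrices for channels $i$ and $j$ differ by factors within $e^{\pm|t_i-t_j|}$. Iterating over $h$ columns bounds the distance between their vectors $G(0,\cdot)$ by $O(|t_i-t_j|)$ plus a term exponentially small in $h$. Since the gaps are at least of order $C^{-3}$, this proves (22). ∎

### C.4 Predictive variance

From here on, $\nu^s=\nu+e_1+\dots+e_s$ and $\nu^{-1}=\nu-e_m$. Put $S=\nu_m-\Omega(\nu^L)$ and $S_-=\nu_m-1-\Omega(\nu^{-1})$. By (16), $S^{-1}\mathsf z=\mathsf zS_-^{-1}$, and by (13) and (14), the trace of this matrix is $\Xi$. By (15),
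$$
\sum_{s=0}^L\phi(\nu^{s-1})\tilde\phi(\nu^s)^\top=I+S_--S .
$$
Multiply by $S^{-1}\mathsf z$ and take the trace. Both $S_-$ and $S$ contribute $\operatorname{Tr}\mathsf z$, and these cancel. Hence
$$
\Xi=\sum_{s=0}^L\rho_s^\top\mathsf z\,\phi(\nu^{s-1}),\qquad\rho_s^\top=\tilde\phi(\nu^s)^\top S^{-1}.
$$
Inserting $\nu_m-\Omega(\nu^s)=S+\sum_{s<l\le L}\phi(\nu^{l-1})\tilde\phi(\nu^l)^\top$ into (14) gives the triangular system
$$
\rho_s=\tilde\phi(\nu^s+e_m)+\sum_{s<l\le L}\big[\tilde\phi(\nu^s+e_m)^\top\phi(\nu^{l-1})\big]\rho_l .
$$
Solving it yields the exact formula
$$
\Xi=\sum_{k\ge1}\ \sum_{0\le s_1<\dots<s_k\le L}\big[\tilde\phi(\nu^{s_k}+e_m)^\top\mathsf z\,\phi(\nu^{s_1-1})\big]\prod_{j<k}\big[\tilde\phi(\nu^{s_j}+e_m)^\top\phi(\nu^{s_{j+1}-1})\big].
$$
Read layer indices modulo $m$ and put $s_{k+1}=s_1+m$. By (21), each summand divided by $C^m$ converges to
$$
\prod_{j=1}^k\int p_m\prod_{s_j<l<s_{j+1}}x_l\,d\mu .
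$$
This is the trace of the term in $(x_1+\Pi)\cdots(x_m+\Pi)$ that has $\Pi$ at the positions $s_1,\dots,s_k$. Thus $\widehat R=R$, which proves (b).

### C.5 Evidence

**Gradient.** We solve (14), with $l=1$, for $\Omega_{jj}$, and take the off-diagonal entries of $\Omega$ from (17). With (12), this gives
$$
-\partial_{t_j}\log\mathcal Z_2=\nu_m-\nu_1+\frac{\tilde\phi_j(\nu)}{\tilde\phi_j(\nu^1)}+\sum_{i\ne j}\frac{b_j(\kappa_{ij}-1)}{b_i-b_j},
\qquad
\kappa_{ij}=\frac{\tilde\phi_i(\nu^1)}{\tilde\phi_j(\nu^1)}\sum_{s=1}^m\phi_i(\nu^{s-1})\tilde\phi_j(\nu^s).
$$
By the conservation law and (22), $\kappa_{ij}=1+O(|b_i-b_j|)$, so the summands are bounded. Let $b=b_j$ and $b'=b_i$ be bounded apart. Then (21) and telescoping give
$$
\frac{b\,\kappa_{ij}}{b'-b}=\frac{b}{b'-b}\,\frac{w'x_1}{x_1'}\sum_{s=1}^m\frac{x_1'\cdots x'_{s-1}}{x_1\cdots x_s}+o(1)=\frac{w'}{u'-u}-p_1'+o(1).
$$
Since $\mu$ has no atoms, the remaining pairs are negligible. Using $x_1-\alpha_1-a_1=u$, we obtain, uniformly in $j$,
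$$
C^{-1}\partial_{b_j}\log\mathcal Z_2=-n\,q(b_j)+o(1).\tag{25}
$$

**Integration.** Fix $b_0>0$, and let $\mu_s$ be the limiting spectrum of $(1-s)B+sb_0I$. By Hölder's inequality, $\log\mathcal Z_2$ is convex in $B$, so $\widehat{\mathcal E}(\mu_s)$ is convex in $s$. For each $s\in(0,1)$, apply (25) along a sequence of widths adapted to that $s$. By Lemma 2, $\frac d{ds}\mathcal E(\mu_s)$ is then a subgradient of $\widehat{\mathcal E}(\mu_s)$. Hence $\widehat{\mathcal E}-\mathcal E$ takes the same value at $\mu$ and at $\delta_{b_0}$.

**The constant.** Let $y=(\Lambda b_0)^{1/m}$ be large, and let $H_k$ be $H_T$ at $k$ coinciding points $t$. The ratio $H_{k+1}H_{k-1}/H_k^2$ is the limit of $\phi_i(\nu)\tilde\phi_i(\nu)$ as the points merge. By (17) and (20), it equals $m^{-1}e^{t/m}(1+O(1/y))$, uniformly in $k\le C$. Laplace's method for the convolution $H_1=f_\nu(t)$ gives
$$
\log H_1=\frac tm\sum_l\nu_l-me^{t/m}+O(C/y)+o(C).
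$$
We insert these into
$$
\log H_C=C\log H_1+\sum_{k=1}^{C-1}(C-k)\log\frac{H_{k+1}H_{k-1}}{H_k^2}
$$
and use (12) with Stirling's formula. The terms of order $C^2\log C$ cancel, leaving
$$
\widehat{\mathcal E}(\delta_{b_0})=\frac12\log\frac{y^{1-m}}m+\sum_{l=1}^m(\alpha_l-n)\log y-my+\sum_{l=1}^L\big[n\log\alpha_l-\chi(\alpha_l)\big]+O(1/y).
$$
In (7), $x_l=y+O(1)$ and $\prod_lx_l=y^m$. Hence $\sum_lx_l=my+O(1/y)$, $w=y/m+O(1)$ and $\theta_{jl}=1+O(1/y)$, so $\mathcal E(\delta_{b_0})$ has the same expansion. Letting $b_0\to\infty$ gives $\widehat{\mathcal E}=\mathcal E$, which proves (c).

### C.6 Feature kernel

We return to real weights and an arbitrary admissible sequence. In an eigenbasis of $B$, the matrix $\langle Q^{-1}\rangle$ is diagonal, by invariance under sign changes. Call its entries $q_i$, and let $\epsilon_i$ be the sign of $q_i-q(b_i)$. Every subsequence has a further subsequence along which the empirical law of $(b_i,\epsilon_i)$ converges.

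Along it, the convex functions $s\mapsto2C^{-2}\log\mathcal Z(B+s\operatorname{Diag}\epsilon)$ converge near $s=0$ by (c), and the limit is differentiable by Lemma 2. Their derivatives at zero, $-PC^{-2}\sum_i\epsilon_iq_i$, therefore converge to $-n\,\mathbb E[\epsilon\,q(b)]$. This means $C^{-1}\sum_i|q_i-q(b_i)|\to0$, which proves (a). ∎

## D Proof of Corollary 1

By uniqueness, the hidden layers share one shift $a_1\le1/L$ and one function $x=\alpha+a_1+u$. The equations become
$$
(x/\alpha)^Lx_m=nb,\qquad x_m=n+a_m+u,\qquad p_m=(1+Lx_m/x)^{-1}.\tag{26}
$$
Positivity of $x_m$ gives $u\ge-n-1$, and the first equation gives $u\le nb$.

We use the following consequence of the binomial expansion. If $A_L\to A$ in operator norm and $E_L\to E$ in trace norm, then, in trace norm,
$$
\Big(1+\frac{A_L+E_L}L\Big)^L-\Big(1+\frac{A_L}L\Big)^L\to e^{A+E}-e^A.\tag{27}
$$

**Fixed depth-to-width ratio.** Since $u$ is bounded, along any subsequence with $a_m\to a$, Eq. (26) converges uniformly in $b$ to $ye^{\tau(y-n-a)}=nb$ and $p_m=1/(1+\tau y)$. The integral $\int p_m\,d\mu$ decreases in $a$, so $a$ is unique. The limit of $R$ follows from (6) and (27).

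**Infinite depth.** At fixed $\alpha$, the first equation in (26) forces $u\to0$ uniformly. Then $a_m=O(1/L)$ and, uniformly in $b$,
$$
x_m\to n,\qquad L(x/\alpha-1)\to\log b,\qquad Lw\to\alpha,\qquad Lp_m\to\alpha/n .
$$
Equation (27) gives the limit of $R$, which equals $\int_0^1\!\int\big(e^{\log b+s\Pi_0/n}1\big)\,d\mu\,ds$. All terms of its Dyson series in $\Pi_0$ are positive, and the first is $\int b\,d\mu$. This proves the strict inequality.

For the evidence, $b\,\partial_bu=w$ shows that the first term of (7) is $-\frac12\log L-\frac L2\log\alpha+O(1)$. The second term is $L[(\alpha-n)\log\alpha-\alpha]+O(1)$. The third is $o(1)$, because only the $L$ pairs $(l,m)$ contribute and $\theta_{lm}=1+O(1/L)$. Adding the fourth term, the coefficient of $L$ is
$$
\big(\alpha-\tfrac12\big)\log\alpha-\alpha-\chi(\alpha)=-\eta .
$$
Finally, $(1-v)\log(1-v)+v\ge v^2/2$ on $[0,1]$ gives $\eta\ge1/(6\alpha)$. ∎
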